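# How Much Balance Can Choosing Subjects Buy? Sharp MMD Rates in Randomized Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

An active experiment recruits $n$ subjects from a pool of $N$ and splits them into two arms. Cha and Lee (2025) bound the maximum mean discrepancy (MMD) between the arms in terms of the posterior variance that their policy, ABC3, minimizes. We determine how far such a guarantee can be improved by any policy. For an i.i.d. pool in dimension $d$, a Matérn kernel of smoothness $\nu\notin\{1,2\}$, and $\log N\lesssim n\lesssim N$ with $n$ divisible by 4, the smallest achievable MMD has order

$$n^{-1/2-\nu/d}\,(n/N)^{g(\nu)/d},\qquad g(\nu)=\operatorname{median}\{\nu,\,2,\,2\nu\}.$$

No logarithms are lost, except at the transition points $\nu=1,2$. The lower bound holds simultaneously for all choices of subjects and treatments. A randomized polynomial-time policy attains it. With noisy outcomes and polynomially large pools, the same policy attains the optimal order of integrated posterior variance.

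## 1 Introduction

A comparison between treatment and control is more reliable when the two groups have similar covariates. Most balancing methods start from a fixed list of subjects and decide only who is treated. Cha and Lee (2025) point out that an experimenter can often decide who takes part as well. Their policy ABC3 makes both decisions by greedily reducing the integrated posterior variance of a Gaussian process. Their Theorem 4.5 then bounds the MMD between the arms.

This leaves open how much the additional freedom is worth. The classical lower bounds for quadrature do not answer the question, because they compare a point set with a fixed distribution. Here both point sets are chosen, and they only have to resemble each other. Among exponentially many designs, some contain unusually close pairs, or clusters whose moments nearly cancel. A lower bound must account for all such coincidences.

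We make three contributions.

- We prove a lower bound on the imbalance of every design drawn from a random pool. Its exponent changes form at $\nu=1$ and again at $\nu=2$.
- We give a randomized policy that matches this bound and also controls the variance that ABC3 targets.
- We find the rate for the worst possible pool. A random pool is better than the worst one for $\nu<2$, and no better for $\nu>2$.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 gives the policy and the theorems, and Section 5 compares them with the guarantee for ABC3. Sections 6 and 7 discuss limitations and conclude. All proofs are in Appendix A.

## 2 Related Works

For given subjects, Kallus (2018) proposed minimizing the MMD and obtained exponentially small imbalance over finite-dimensional function spaces. Harshaw et al. (2024) balance covariates with the Gram–Schmidt walk, and Dwivedi and Mackey (2024) halve a sample with small kernel discrepancy. The closest recent work is Cytrynbaum (2026), who proves upper bounds and design-agnostic lower bounds over Sobolev classes. There every subject is enrolled, and the outcome function is fixed before the assignment is drawn. These works do not give the dependence on the size of a recruitment pool.

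For approximating a fixed distribution, the rate $n^{-1/2-\nu/d}$ is classical (Ritter 2000). Colasanto et al. (2026) prove sharp rates of this kind for power kernels, and Chen et al. (2025) give subset selection algorithms. Mussmann (2026) determines the approximation ratio of greedy variance reduction with a single arm, where balance plays no role.

Several of our tools have precedents. Combining a small-ball estimate with a union bound is standard in random partitioning (Karmarkar et al. 1986; Turner, Meka, and Rigollet 2020). For $\nu<1$, our small-ball estimate is essentially the moment bound that Kahane (1985) proved for fractional Brownian images. Enumerating nearest-neighbor graphs of charged particles goes back to Gunson and Panta (1977). Our new step, needed for $\nu>1$, is a triangular system of local first-moment constraints at many scales.

For the upper bound, keeping only the closest pairs appears in Gao and Han (2020). We combine it with partial coloring (Beck 1981), a theorem of Frankl and Rödl (1987), and local polynomial reproduction (Wendland 2005). We know of no earlier sharp rate for two-arm balance with chosen subjects.

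## 3 Problem Formulation

**Assumption 3.1 (Pool).** The covariates $x_1,\dots,x_N$ are i.i.d. from a law $\mathbb P$ on $[0,1]^d$, whose density lies between $p_->0$ and $p_+<\infty$.

**Assumption 3.2 (Kernel).** The kernel is $k(x,y)=\int e^{i\xi\cdot(x-y)}S(\xi)\,d\xi$, where $S$ is even and $S(\xi)\asymp(1+|\xi|)^{-2\nu-d}$ for some $\nu>0$.

Every Matérn kernel of smoothness $\nu$ qualifies. The norm of the reproducing kernel Hilbert space $\mathcal H$ is equivalent to that of the Sobolev space $H^s(\mathbb R^d)$, with $s=\nu+d/2$. For a finite signed measure $\mu$, put

$$\|\mu\|=\sup_{\|f\|_{\mathcal H}\le1}\int f\,d\mu,\qquad\text{so that}\qquad\|\mu\|^2=\int|\hat\mu(\xi)|^2S(\xi)\,d\xi .$$

The positive constants $c,C$ may change between lines. They depend only on $d$, $k$ and $p_\pm$.

**Definition 3.3.** A *design of size $n$* is a pair $D=(I^0,I^1)$ of disjoint nonempty subsets of $\{1,\dots,N\}$ with $|I^0|+|I^1|=n$. Its imbalance is

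$$\mathrm{MMD}(D)=\Big\|\frac1{|I^1|}\sum_{i\in I^1}\delta_{x_i}-\frac1{|I^0|}\sum_{i\in I^0}\delta_{x_i}\Big\|.$$

As in ABC3, the outcome functions $Y^0,Y^1$ have independent centered Gaussian process priors with kernel $k$. Observations carry Gaussian noise of variance $\sigma^2\ge0$. The posterior variance is the error of the best linear predictor:

$$\mathbb V_D[Y^a(x)]=\min_w\Big\{\Big\|\delta_x-\sum_{i\in I^a}w_i\delta_{x_i}\Big\|^2+\sigma^2|w|^2\Big\}.\tag{1}$$

The Cohn criterion is $V(D)=\int\big(\mathbb V_D[Y^0(x)]+\mathbb V_D[Y^1(x)]\big)\,d\mathbb P(x)$.

**Definition 3.4.** The *balance rate* is

$$\Psi(n,N)=n^{-1/2-\nu/d}\Big(\frac nN\Big)^{g(\nu)/d},\qquad g(\nu)=\begin{cases}2\nu,&\nu\le1,\\ 2,&1\le\nu\le2,\\ \nu,&\nu\ge2.\end{cases}$$

## 4 Proposed Method

### 4.1 Recruiting Balanced Groups

The policy divides the covariate space into cells. In each cell it recruits about $\log N$ subjects that split into two nearly indistinguishable halves. A coin decides which half is treated. Below, $K$ is a sufficiently large constant, and $n\ge K\log N$ is divisible by 4.

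**Algorithm 1**

1. Put $L=\lfloor(n/(K\log N))^{1/d}\rfloor$, $J=L^d$ and $M=n/J$. Cut $[0,1]^d$ into $J$ congruent cubic cells. Give each cell $Q$ a quota $M_Q$ divisible by 4, with $|M_Q-M|\le4$ and $\sum_QM_Q=n$.
2. In each cell, form $M_Q$ disjoint pairs of subjects, with covariates $(y_i,y_i')$.
   - If $\nu\ge2$, take them from a fixed subcube of volume $8M/(p_-N)$.
   - If $\nu<2$, put $N'=p_-N/(2J)$ and let $G$ be the largest $d$-th power of an integer not exceeding $p_-N'^2/(128p_+M)$. Cut the cell into $G$ congruent cubic bins, and pair subjects that share a bin.
3. Among $z\in\{0,\pm1\}^{M_Q}$ with exactly $M_Q/2$ nonzero entries, choose one minimizing the norm of $\mu_Q=\sum_iz_i(\delta_{y_i}-\delta_{y_i'})$.
4. Multiply each $\mu_Q$ by an independent fair sign. Treat the subjects of mass $+1$, and use those of mass $-1$ as controls.

If Step 2 fails, return any design. Step 3 examines at most $3^{M_Q}\le N^C$ vectors, so the policy uses polynomially many arithmetic operations and kernel evaluations. It never looks at outcomes.

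### 4.2 Theoretical Analysis

#### The Limit of Balance

Our main result applies to all designs at once.

**Theorem 4.1.** *Let $\nu\ne2$ and $2\le n\le N$. With probability at least $1-e^{-n}$ over the pool, every design $D$ of size $n$ satisfies*

$$\mathrm{MMD}(D)\ge c\,\Psi(n,N).$$

*For $\nu=2$, the same holds with the right side divided by $(\log N)^{1/d}$.*

Appendix A.1 contains the proof. The theorem covers unequal arms, outcome-adaptive policies and policies with unlimited computation.

#### Attaining the Limit with Small Variance

**Theorem 4.2.** *Let $n$ be divisible by 4, with $C\log N\le n\le cN$. With probability at least $1-1/N$ over the pool, Algorithm 1 produces equal arms, treats each recruit with probability $1/2$, and has the following properties.*

*(a) If $\nu\neq1$, then $\mathbb E\,\mathrm{MMD}(D)^2\le C\,\Psi(n,N)^2$, where the expectation is over the signs in Step 4. For $\nu=1$, the right side is multiplied by $\log N$.*

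*(b) For every outcome of the signs, both arms $a$ and all $x\in[0,1]^d$,*

$$\mathbb V_D[Y^a(x)]\le C\Big[\Big(\frac{\sigma^2}n\Big)^{\frac{2\nu}{2\nu+d}}+\Big(\frac{\log N}n\Big)^{\frac{2\nu}d}\Big].$$

Appendix A.2 contains the proof. Part (b) is uniform in $x$, so it also bounds the variance averaged over the pool, which is the version ABC3 uses. The benchmark for (b) is the following classical bound (see Ritter 2000), whose short proof we recall in Appendix A.3.

**Proposition 4.3.** *Every design of size $n$ satisfies $V(D)\ge c\min\{1,\ (\sigma^2/n)^{2\nu/(2\nu+d)}+n^{-2\nu/d}\}$.*

Thus, for fixed $\sigma>0$, $\nu\notin\{1,2\}$ and $\log N\le n^{2\nu/(2\nu+d)}$, Algorithm 1 is rate-optimal for both objectives. For $\sigma=0$, its variance is within a factor $C(\log N)^{2\nu/d}$ of optimal.

#### Arbitrary Pools

**Theorem 4.4.** *Let $\nu>0$, and let $n$ be divisible by 4 with $C\log N\le n\le N/2$. Then*

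$$\sup_{x_1,\dots,x_N\in[0,1]^d}\ \min_{D\text{ of size }n}\mathrm{MMD}(D)\asymp n^{-1/2}N^{-\nu/d}.$$

This is proved in Appendix A.4. The rate is $\Psi$ with $g(\nu)$ replaced by $\nu$. So the chance coincidences of a random pool improve the exponent exactly when $\nu<2$.

## 5 Comparison with the ABC3 Guarantee

For noiseless outcomes, and under a condition on the kernel matrix, Theorem 4.5 of Cha and Lee (2025) states

$$\mathrm{MMD}(D)^2\le\frac{4\lambda^*}{|I^1|}+\frac{4\lambda^*}{|I^0|}+2V_{\rm pool}(D).$$

Here $\lambda^*$ is the largest eigenvalue of the pool's kernel matrix, and $V_{\rm pool}$ averages the variance over the pool. A Matérn kernel is bounded below on the cube, so $\lambda^*\ge cN$ and the right side is at least $cN/n$. For $\nu\notin\{1,2\}$ and $n$ as in Theorem 4.2, a suitable policy replaces this by $C\Psi^2$. No policy replaces it by anything of smaller order.

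The three commonly used Matérn kernels fall into three different regimes.

| $\nu$ | Gain in MMD from the pool | How it is obtained |
|---|---|---|
| $1/2$ | $(n/N)^{1/d}$ | Recruit unusually close pairs. |
| $3/2$ | $(n/N)^{2/d}$ | Recruit close pairs, and orient them to cancel one another. |
| $5/2$ | $(n/N)^{5/(2d)}$ | Recruit tight clusters, and cancel moments within each. |

The rates also bear on false positives. Suppose Fisher's sharp null holds, with $Y^0=Y^1$ drawn from the prior, and the design does not use outcomes. Given the design, the difference in means is a centered Gaussian with variance

$$\mathrm{MMD}(D)^2+\sigma^2\big(1/|I^0|+1/|I^1|\big).$$

For noiseless outcomes, $\Psi$ is therefore the optimal order of a rejection threshold with a prescribed type 1 error.

## 6 Discussion & Limitation

At $\nu=1$ and $\nu=2$, our upper and lower bounds differ by a power of $\log N$. The lower bound covers full enrollment, but the construction requires $n\le cN$ and a budget known in advance. The Gaussian RBF kernel falls outside Assumption 3.2. We also do not determine the imbalance of ABC3 itself.

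The constants, including the exponent in the running time, depend on $d$ and may be large. Algorithm 1 shows that the rate is attainable, and we have not tested it as a practical method. Finally, the variance formula in Section 5 shows that such fine balance matters for a difference in means only when the noise is small.

## 7 Conclusion

We determined the best covariate balance available to an experimenter who chooses subjects from a random pool under a Matérn kernel. The pool contributes a factor $(n/N)^{g(\nu)/d}$, with transitions at smoothness 1 and 2. With noisy outcomes and a pool of polynomial size, this balance costs only a constant factor in the Cohn criterion.

## Appendix A: Proofs

A number is *dyadic* if it is an integer power of 2. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals 1 for $|x|\le1/4$ and is supported in $\{|x|<1/2\}$.

### A.1 Proof of Theorem 4.1

We first show that bumps at different places and scales are almost orthogonal.

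**Lemma A.1.** *Let $\varphi$ be smooth and supported in $\{|x|<1/2\}$. Take finitely many centers $z_i$ and dyadic radii $R_i\le1$, with $|z_i-z_j|\ge R_i$ whenever $i\ne j$ and $R_i=R_j$. Then every finite signed measure $\mu$ satisfies*

$$\sum_iR_i^{2\nu}\Big(\int\varphi\Big(\frac{x-z_i}{R_i}\Big)d\mu(x)\Big)^2\le C_\varphi\|\mu\|^2 .$$

*Proof.* For real coefficients $t_i$, put

$$f_R=\sum_{i:R_i=R}t_iR^\nu\varphi\big((\cdot-z_i)/R\big),\qquad\gamma_R^2=\sum_{i:R_i=R}t_i^2.$$

The summands of $f_R$ have disjoint supports. Hence $\|f_R\|_{H^m}\le C_\varphi R^{s-m}\gamma_R$ for integers $0\le m\le\lceil2s\rceil$, and by interpolation for all real $m$ in this range. For $R\le R'$,

$$|\langle f_R,f_{R'}\rangle_{H^s}|\le\|f_R\|_{L^2}\|f_{R'}\|_{H^{2s}}\le C_\varphi(R/R')^s\gamma_R\gamma_{R'}.$$

Summing over dyadic $R,R'$ gives $\|\sum_Rf_R\|_{\mathcal H}\le C_\varphi|t|$. Therefore $\int\sum_Rf_R\,d\mu\le C_\varphi|t|\,\|\mu\|$. Take the supremum over unit vectors $t$. ∎

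The main step is the following small-ball estimate.

**Lemma A.2.** *Let $x_1,\dots,x_n$ be i.i.d. from $\mathbb P$, with $n\geq2$. Fix reals $a_i$ with $|a_i|\ge1$, and put $\mu=\sum_ia_i\delta_{x_i}$. Let $h$ be the dyadic number in $[n^{-1/d},2n^{-1/d})$. For $0<\kappa\le1$ and $\rho=\kappa h$,*

$$\Pr\big(\|\mu\|^2\le n\rho^{2\nu}\big)\le(Cu)^n,\qquad u=\begin{cases}\kappa^{\nu d/g(\nu)},&\nu\ne2,\\ \kappa^d\sqrt{\log(e/\kappa)},&\nu=2.\end{cases}$$

*Proof.* Call the event $E$. We attach a discrete record to each configuration, bound the probability of each record, and sum. Steps 1–5 assume $\nu>1$.

**Step 1: roles and radii.** Almost surely all pairwise distances are positive and distinct. Let $i^*$ be the nearest neighbor of $i$. Iterating $i\mapsto i^*$ always leads to a pair of mutual nearest neighbors. Call the smaller index of each such pair a *leader*.

Write $[t]$ for the largest dyadic number not exceeding $\min(t,h)$. Define

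$$r_i=\big[\,|x_i-x_{i^*}|\,\big]\quad\text{for all }i,\qquad R_i=\Big[\min_{j<i,\ j\text{ a leader}}|x_i-x_j|\Big]\quad\text{for leaders }i,$$

where an empty minimum is infinite.

A leader $i$ is an *anchor* if $R_i\ge\max(8r_i,\rho)$, and then $i^*$ is its *partner*. All indices that are neither anchors nor partners are *ordinary*. A leader is never a partner.

Put $\ell_i=R_i$ for leaders and $\ell_i=r_i$ for the other non-partners. Every ordinary index then has $\ell_i\le\max(8r_i,\rho)$.

**Step 2: consequences of a small norm.** Apply Lemma A.1 with $\varphi=\chi$, centers $x_i$ and radii $r_i$. The $i$-th integral equals $a_i$, so

$$\sum_ir_i^{2\nu}\le C\|\mu\|^2.$$

For each anchor $i$, define the local first moment

$$T_i=\sum_ja_j(x_j-x_i)\,\chi\Big(\frac{x_j-x_i}{\ell_i}\Big)\in\mathbb R^d.$$

Anchors $j<i$ are at distance at least $\ell_i$. So Lemma A.1, applied to each coordinate of $x\chi(x)$, gives

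$$\sum_{i\text{ anchor}}\ell_i^{2\nu-2}|T_i|^2\le C\|\mu\|^2.$$

Let $w_i\ge1$ be the least dyadic number with $|T_i|\le w_i\rho^\nu\ell_i^{1-\nu}$. The two estimates show that, on $E$,

$$U:=\sum_{i\text{ ordinary}}(\ell_i/\rho)^{2\nu}+\sum_{i\text{ anchor}}w_i^2\le Cn.\tag{2}$$

**Step 3: locating the non-partners.** Give each non-partner $i$ with $\ell_i<h$ a *parent*, as follows.

- If $i$ is a leader, its parent is the nearest leader of smaller index.
- Otherwise its parent is $i^*$, unless $i^*$ is a partner, in which case its parent is the anchor $i^{**}$.

A parent is never a partner. Since $|x_{i^*}-x_{i^{**}}|\le|x_i-x_{i^*}|$, in all cases

$$|x_i-x_{\mathrm{parent}(i)}|\le4\ell_i.\tag{3}$$

The parent relation has no cycle. From a non-leader it advances along the nearest-neighbor path, which reaches a leader, and it skips no leader. From a leader it moves to a leader of smaller index.

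**Step 4: locating the partners.** Let $i$ be an anchor. Since $r_i\le\ell_i/8<h$, we have $|x_{i^*}-x_i|<2r_i\le\ell_i/4$. So the cutoff in $T_i$ equals 1 at $x_{i^*}$.

Let $j<i$ be another anchor. The nearest neighbor of $j^*$ is $j$, so

$$\ell_i\le|x_j-x_i|\le|x_j-x_{j^*}|+|x_{j^*}-x_i|\le2|x_{j^*}-x_i|.$$

Thus the cutoff in $T_i$ vanishes at $x_{j^*}$. Let $F_i$ consist of all non-partners and the partners of anchors with index larger than $i$. We have shown

$$\Big|a_{i^*}(x_{i^*}-x_i)+\sum_{j\in F_i}a_j(x_j-x_i)\chi\Big(\frac{x_j-x_i}{\ell_i}\Big)\Big|\le w_i\rho^\nu\ell_i^{1-\nu}.\tag{4}$$

Given the points indexed by $F_i$, this confines $x_{i^*}$ to a ball of radius at most $w_i\rho^\nu\ell_i^{1-\nu}$.

**Step 5: summing over records.** The *record* of a configuration lists the three roles, the partner and parent maps, and the numbers $\ell_i,w_i$.

Fix a record that can occur, and consider the event that the inequalities (3) and (4) hold with these fixed data. This event contains all configurations with that record. Reveal the non-partners first, with parents before children. Then reveal the partners in decreasing order of their anchors' indices. By independence and the density bound, the event has probability at most

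$$\prod_{i\text{ with a parent}}C\ell_i^d\ \prod_{i\text{ anchor}}C\big(w_i\rho^\nu\ell_i^{1-\nu}\big)^d.\tag{5}$$

By (2), $\Pr(E)$ is at most the sum over all records of $e^{Cn-U}$ times (5).

There are at most $3^n$ assignments of roles. Fix one. Each parent or partner has at most $n\le2^dh^{-d}$ possible values, and a non-partner without a parent has $\ell_i=h$. Dropping all consistency requirements, we bound the sum by a product of sums over dyadic values. Each ordinary index contributes at most

$$C\sum_\ell(\ell/h)^de^{-(\ell/\rho)^{2\nu}}\le C\kappa^d\le Cu.$$

Each anchor, together with its partner, contributes at most

$$C\sum_{\rho\le\ell\le h}\ \sum_{w\ge1}\Big(\frac\ell h\Big)^d\Big(\frac{w\rho^\nu\ell^{1-\nu}}h\Big)^de^{-w^2}\le C\kappa^{\nu d}\sum_{\rho\le\ell\le h}\Big(\frac\ell h\Big)^{(2-\nu)d}.\tag{6}$$

For $\nu<2$ the largest scale dominates, and (6) is at most $C\kappa^{\nu d}$. For $\nu>2$ the smallest scale dominates, and it is at most $C\kappa^{2d}$. For $\nu=2$ it is at most $C\kappa^{2d}\log(e/\kappa)$. In every case it is at most $Cu^2$. Multiplying the contributions gives $\Pr(E)\le(Cu)^n$.

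**Step 6: the case $\nu\le1$.** Use no anchors, and impose no constraint on the leaders. Call every non-leader ordinary, with $\ell_i=r_i$ and with parent $i^*$ if $r_i<h$. Then (2) holds without its second sum, and (3) holds with an acyclic parent relation. In Step 5, each leader now contributes 1 and each ordinary index contributes at most $C\kappa^d$. At least $n/2$ indices are ordinary, so $\Pr(E)\le(C\kappa^{d/2})^n=(Cu)^n$. ∎

*Proof of Theorem 4.1.* For a fixed design, $n\cdot\mathrm{MMD}(D)=\|\mu\|$, where $\mu$ has weights $n/|I^1|$ and $-n/|I^0|$. Both have absolute value at least 1. There are at most $\binom Nn2^n\le(2eN/n)^n$ designs. By Lemma A.2, outside an event of probability $(CuN/n)^n$, all of them satisfy

$$\mathrm{MMD}(D)\ge n^{-1/2}\rho^\nu\ge n^{-1/2-\nu/d}\kappa^\nu.$$

For $\nu\ne2$, choose $\kappa^{\nu d/g(\nu)}=c_0n/N$. For $\nu=2$, choose $\kappa^d=c_0n/(N\sqrt{\log N})$. In both cases, a small enough constant $c_0$ gives $CuN/n\le e^{-1}$. Substituting $\kappa$ proves the theorem. ∎

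### A.2 Proof of Theorem 4.2

Put $q=\lfloor\nu\rfloor$. Two lemmas prepare the proof.

**Lemma A.3.** *Let $\tau$ be a finite signed measure on a cube $Q$ of side $\eta\le1$ that annihilates all polynomials of degree at most $q$. Let $j\in\{0,1\}$ with $j<\nu$. If $|\int f\,d\tau|\le A\sup_Q|\nabla^jf|$ for all smooth $f$, then $\|\tau\|\le CA\eta^{\nu-j}$.*

*Proof.* Apply the hypothesis to $e^{i\xi\cdot x}$, both directly and after subtracting its Taylor polynomial of degree $q$ at a point of $Q$. This gives

$$|\hat\tau(\xi)|\le CA|\xi|^j\min(1,\eta|\xi|)^{q+1-j}.$$

Square and integrate against $S(\xi)\le C|\xi|^{-2\nu-d}$. Since $j<\nu<q+1$, the integral is at most $CA^2\eta^{2\nu-2j}$. ∎

We use the following case of the forbidden-distance theorem of Frankl and Rödl (1987).

> There is an absolute constant $\gamma>0$ such that, for every $m$ divisible by 4, any subset of $\{\pm1\}^m$ with more than $2^{(1-\gamma)m}$ elements contains two vectors that differ in exactly $m/2$ coordinates.

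**Lemma A.4.** *Let $(y_i,y_i')_{i\le m}$ be pairs of points in a cube of side $b\le1$, where $m\ge C\log(2/b)$ is divisible by 4. Put $(A,\theta)=(1,\nu)$. If $\nu>1$ and $|y_i-y_i'|\le\ell$ for all $i$, one may instead put $(A,\theta)=(\ell,\nu-1)$. Then some $z\in\{0,\pm1\}^m$ with exactly $m/2$ nonzero entries satisfies*

$$\Big\|\sum_iz_i(\delta_{y_i}-\delta_{y_i'})\Big\|\le CA\sqrt m\,\big(bm^{-1/d}\big)^\theta.$$

*Proof.* Put $v_i=(\delta_{y_i}-\delta_{y_i'})/A$ and $\Delta=(bm^{-1/d})^\theta$. We have $\|v_i\|\le C$. In the second case, this follows from $|\hat v_i(\xi)|\le|\xi|$ and $\nu>1$.

**Eigenvalues.** Cut the cube into $t^d$ subcubes of side $\eta=b/t$. In each, use tensor Lagrange interpolation on a rescaled fixed grid of $r_0=(q+1)^d$ nodes. Let $W_t$ be the span of the point masses at all nodes. We claim that

$$\operatorname{dist}(v_i,W_t)\le C\eta^\theta.$$

In the first case, apply Lemma A.3 with $j=0$ to the interpolation error functionals at $y_i$ and $y_i'$.

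In the second case, consider $y,y'$ in one closed subcube. Interpolation reproduces constants, so the gradient of the interpolant of $f$ is at most $C\sup|\nabla f|$. The difference of the error functionals at $y$ and $y'$ therefore satisfies Lemma A.3 with $j=1$ and constant $C|y-y'|$. Splitting the segment from $y_i$ to $y_i'$ at subcube boundaries and adding proves the claim.

Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of the Gram matrix of the $v_i$. For $r\ge r_0$, take $t=\lfloor(r/r_0)^{1/d}\rfloor$. Since $\dim W_t\le r$,

$$\sum_{j>r}\lambda_j\le\sum_i\operatorname{dist}(v_i,W_t)^2\le Cm\Delta^2(m/r)^{2\theta/d}.\tag{7}$$

Taking $r=\lfloor j/2\rfloor$ gives $\lambda_j\le C\Delta^2(m/j)^{1+2\theta/d}$ for $j\ge2r_0$. Also $\lambda_j\le Cm$ for all $j$.

**Pigeonhole.** Let $e_j$ be corresponding orthonormal eigenvectors. For $\varepsilon\in\{\pm1\}^m$, put $Z_j(\varepsilon)=\sqrt{\lambda_j}\langle\varepsilon,e_j\rangle$. Then

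$$\Big\|\sum_i(\varepsilon_i-\varepsilon_i')v_i\Big\|=|Z(\varepsilon)-Z(\varepsilon')|,$$

and $\mathbb EZ_j^2=\lambda_j$ for uniform $\varepsilon$.

Let $r=\lceil\delta m\rceil$, for a small constant $\delta$ chosen below. By Markov's inequality and (7), at least half of all sign vectors satisfy both

$$\sum_{j\le r}\frac{Z_j^2}{\lambda_j+\Delta^2}\le4r\qquad\text{and}\qquad\sum_{j>r}Z_j^2\le C_\delta m\Delta^2.\tag{8}$$

The first condition places $(Z_j)_{j\le r}$ in an ellipsoid that contains the ball of radius $2\sqrt r\Delta$. By volume comparison, at most $\prod_{j\le r}3\sqrt{1+\lambda_j/\Delta^2}$ balls of this radius cover the ellipsoid. The eigenvalue bounds show that the logarithm of this number is at most

$$Cr\log(em/r)+C\log(2m/b).$$

Choose $\delta$ small, and then the constant in $m\ge C\log(2/b)$ large. This ensures that $r\ge r_0$ and that there are fewer than $2^{\gamma m-1}$ balls.

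Some ball therefore receives more than $2^{(1-\gamma)m}$ sign vectors satisfying (8). Two of them, $\varepsilon$ and $\varepsilon'$, differ in exactly $m/2$ coordinates. For $z=(\varepsilon-\varepsilon')/2$, we obtain

$$\Big\|\sum_iz_iv_i\Big\|\le2\sqrt r\Delta+\sqrt{C_\delta m}\,\Delta\le C\sqrt m\,\Delta.\qquad∎$$

*Proof of Theorem 4.2.* In Algorithm 1 we have $K\log N\le M\le2^dK\log N$ and $M/2\le M_Q\le2M$. We use the Chernoff bound that a binomial variable of mean at least $8M$ falls below half its mean with probability at most $e^{-M}$.

**Step 2 succeeds.** Suppose $\nu\ge2$. The subcube fits in its cell when $n\le p_-N/8$. Its expected number of subjects is at least $8M$. So it contains at least $2M_Q$ subjects, except with probability $e^{-M}$.

Suppose $\nu<2$. Since $N'/M=p_-N/(2n)$, a small enough constant in $n\le cN$ ensures $N'\ge32M$ and $G\ge N'$. A cell contains at least $N'$ subjects, except with probability $e^{-M}$. Condition on which subjects these are. Their locations are independent, and each bin has probability at least $p_-/(p_+G)$.

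Scan them in order, pairing each with a waiting subject in its bin whenever there is one. After $\lceil N'/2\rceil$ subjects, and while fewer than $2M$ pairs exist, at least $N'/2-4M\ge N'/4$ bins hold a waiting subject. Until $2M$ pairs exist, each of the next $\lceil N'/4\rceil$ subjects is therefore paired with conditional probability at least $p_-N'/(4p_+G)$.

The corresponding binomial variable has mean at least $8M$, by the choice of $G$. So at least $2M$ pairs are formed, except with probability $e^{-M}$. A bin has volume $1/(JG)\le Cn/N^2$, so every pair has length at most

$$\ell=C(n/N^2)^{1/d}.$$

In both cases, the total failure probability is at most $2Je^{-M}\le1/N$ for large $K$. On success, each cell contributes $M_Q/2$ subjects to each arm, and Step 4 treats each recruit with probability $1/2$.

**Part (a).** The signs are independent, so $\mathbb E\,\mathrm{MMD}(D)^2=4n^{-2}\sum_Q\|\mu_Q\|^2$. The cubes used below have side $b\ge N^{-1/d}$, so Lemma A.4 applies with $m=M_Q$ when $K$ is large.

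- If $\nu\ge2$, its first case with $b^d=8M/(p_-N)$ gives $\|\mu_Q\|^2\le CMN^{-2\nu/d}$.
- If $1<\nu<2$, its second case with $b^d=M/n$ gives $\|\mu_Q\|^2\le CM\ell^2n^{-2(\nu-1)/d}$.
- If $\nu\le1$, each pair has $\|\delta_{y_i}-\delta_{y_i'}\|^2\le\int\min(2,\ell|\xi|)^2S(\xi)\,d\xi$. This is at most $C\ell^{2\nu}$ for $\nu<1$, and at most $C\ell^2\log N$ for $\nu=1$. Averaging over the signs of any $M_Q/2$ pairs shows that $\|\mu_Q\|^2$ is at most $M$ times this bound.

Summing over the $J=n/M$ cells proves (a).

**Part (b).** Fix $x$ and an arm. For an integer $t\le L$, choose a cube $B\ni x$ made of $t^d$ cells, with side $\eta=t/L$. Let $\pi$ give mass $t^{-d}$ to each of these cells, spread evenly over the arm's subjects there. Each atom of $\pi$ has mass at most $4/(Mt^d)=4/(n\eta^d)$.

Let $F$ be a polynomial of degree at most $q$. By equivalence of norms in finite dimension, the mean of $F^2$ over $B$ is at least $c\sup_BF^2$. For the same reason, $F^2$ varies by at most $(C/t)\sup_BF^2$ within a cell. Hence $\int F^2d\pi\ge c\sup_BF^2$ whenever $t\ge t_0$, for a constant $t_0$.

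By Riesz representation, there is a polynomial $F_x$ with $\int F_x^2\,d\pi\le C$ and $\int F_xF\,d\pi=F(x)$ for all such $F$. The weights $w_i=\pi(\{x_i\})F_x(x_i)$ thus reproduce these polynomials at $x$, and satisfy

$$\sum_i|w_i|\le C,\qquad|w|^2\le C/(n\eta^d).$$

Equation (1) and Lemma A.3 with $j=0$ now give

$$\mathbb V_D[Y^a(x)]\le C\eta^{2\nu}+C\sigma^2/(n\eta^d).$$

Take $t=\max\{t_0,\lceil L(\sigma^2/n)^{1/(2\nu+d)}\rceil\}$. If $t\le L$, this proves (b). Otherwise the bracket in (b) is bounded below by a constant, and $\mathbb V_D[Y^a(x)]\le k(x,x)$ suffices. ∎

### A.3 Proof of Proposition 4.3

For $0<\eta\le1$, let $m(x)$ count the recruits within distance $\eta$ of $x$. Then $\int m\,d\mathbb P\le C_1n\eta^d$ for a constant $C_1\ge1$. So $m(x)\le2C_1n\eta^d$ on a set of probability at least $1/2$.

The function $f=\chi((\cdot-x)/\eta)$ has $\|f\|_{\mathcal H}\le C\eta^{-\nu}$. Consider any weights in (1). If $|\sum_iw_if(x_i)|\le1/2$, testing against $f$ shows that the first term is at least $c\eta^{2\nu}$. Otherwise $m(x)\ge1$, and Cauchy–Schwarz gives $|w|^2\ge1/(4m(x))$.

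Hence $V(D)\ge c\min\{\eta^{2\nu},\sigma^2/(n\eta^d)\}$. For $\sigma>0$, take $\eta=\min\{1,(\sigma^2/n)^{1/(2\nu+d)}\}$. Separately, $\eta=(4C_1n)^{-1/d}$ forces $m(x)=0$ on the set above, which gives $V(D)\ge cn^{-2\nu/d}$. Together these prove the proposition. ∎

### A.4 Proof of Theorem 4.4

For the lower bound, take $N$ grid points separated by a dyadic distance $R\asymp N^{-1/d}$. Apply Lemma A.1 with $\varphi=\chi$ and radius $R$ at the $n$ recruits. With the weights from the proof of Theorem 4.1, every design satisfies $n^2\,\mathrm{MMD}(D)^2\ge cnR^{2\nu}$.

For the upper bound, cut $[0,1]^d$ into $\lfloor(N/(2n))^{1/d}\rfloor^d$ congruent cubes, of side $b\asymp(n/N)^{1/d}$. One of them contains at least $2n$ subjects. Form $n$ disjoint pairs there and apply the first case of Lemma A.4. This selects $n/2$ subjects for each arm, with

$$\mathrm{MMD}(D)\le Cn^{-1/2}\big(bn^{-1/d}\big)^\nu\le Cn^{-1/2}N^{-\nu/d}.\qquad∎$$
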